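# Resets in a Wrong Simulator Suffice for Online Reinforcement Learning under Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning in MDPs with bounded coverability, assuming only that the value class contains the optimal value function. Existing guarantees for this setting require resets of the real environment. We show that the resets can be made in an inaccurate simulator instead. Let $B$ be one plus the $\chi^2$-divergence of the real transitions from the simulated ones. Our algorithm, SimHedge, finds an $\epsilon$-optimal policy from $O(H^4BC\log|\mathcal F|/\epsilon^4)$ ordinary episodes, where $H$ is the horizon, $C$ is the coverability and $\mathcal F$ is the class. The simulator error need not be small, does not compound over the horizon, and leaves no error floor. We prove that the linear dependence on $B$ is necessary up to logarithms. We also show that no polynomial guarantee is possible if $\chi^2$ is replaced by a small constant total variation or KL error, or if interaction is replaced by offline data.

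## 1 Introduction

Guarantees for reinforcement learning (RL) in large state spaces rest on two kinds of assumptions. A structural assumption, such as *coverability* (Xie et al., 2023), limits how much there is to explore. A representation assumption says what the function class can express. The most basic one is *realizability*, which asks that the class contain the optimal value function. Xie et al. (2023) learn coverable MDPs under the much stronger assumption of Bellman completeness. Mhammedi et al. (2024) show that realizability is enough if the agent can reset the environment to a visited state and draw new transitions from it.

Physical systems can rarely be reset in this way. Their simulators can, but a simulator has different dynamics, so the Bellman errors computed in it are biased. The true value function may look inconsistent there, and a false one may look perfect. Wagenmaker et al. (2024) point out that the theory of resets gives no results under such a dynamics shift, and they leave the use of a resettable simulator as an open problem. We therefore ask: *Does realizability remain sufficient when the resets are only available in a wrong simulator?*

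In our setting, the agent runs ordinary episodes in the real environment. At any state-action pair it visits, it may also draw next states from a simulator $\hat{\mathcal P}$. The simulator does not model rewards, and its error may vary from state to state with no parametric form. We measure the error by $B=1+\chi^2(\mathcal P\,\|\,\hat{\mathcal P})$, averaged over the pairs that a policy visits. For example, a simulator that returns a correct sample with probability $0.01$ and an arbitrary state otherwise has $B\le100$.

We answer the question positively for every finite $B$. The main idea is to use the simulator only to decide how a real temporal-difference error is shared among the candidate value functions (Section 3). The true value function then has zero expected charge, whatever the simulator does. Combining these charges with exponential weights gives SimHedge, whose number of real episodes is linear in $B$ (Section 4). To our knowledge, this is the first polynomial guarantee under coverability and realizability that tolerates a dynamics shift.

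Section 5 shows that the conditions of this result are needed. In particular, a simulator within total variation $0.01$ of the truth at every state-action pair can leave the problem superpolynomially hard. A simulator may produce many outcomes that never occur, but it must not make real outcomes too rare.

## 2 Background

We consider an episodic MDP with finitely many actions and a countable state space divided into layers $1,\dots,H+1$. Episodes start at a fixed state $x_1$, and the last layer is a single terminal state. A state-action pair $z=(x,a)$ produces a reward $R\ge0$ and a next state $X'$, which may be dependent. We write $r(z)$ for the mean of $R$, $\mathcal P(\cdot|z)$ for the law of $X'$, and $(\mathcal PV)(z)=\mathbb E[V(X')]$. Both $r$ and $\mathcal P$ are unknown. The rewards along any path sum to at most $1$. A policy $\pi$ has value function $V^\pi$ and return $J(\pi)=V^\pi(x_1)$.

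### 2.1 Realizability and coverability

The agent is given a finite class $\mathcal F$ of at least two *candidates*. A candidate $f$ is a deterministic policy $\pi_f$ together with a function $V_f$ from states to $[0,1]$ that vanishes at the terminal state. We call $f$ *consistent* if $V_f=V^{\pi_f}$. Our goal is to compete with every consistent candidate.

This includes the usual setting of $Q^*$-realizability. Each action-value function $Q$ in a class defines a candidate through its greedy policy, with ties broken toward the smallest action, and the function $\max_aQ(\cdot,a)$. The candidate of $Q^*$ is consistent and optimal.

Let $d_h^f$ be the law of $(X_h,A_h)$ under $\pi_f$. The coverability coefficient is

$$
C=\max_h\sum_z\max_{f\in\mathcal F}d_h^f(z).
$$

Equivalently, $C$ is the smallest number such that every layer has a distribution $\mu_h$ with $d_h^f\le C\mu_h$ for all $f$. This is the definition of Xie et al. (2023). Mhammedi et al. (2024) take the maximum over all policies, which can only increase the coefficient.

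The Bellman error of a candidate at $z=(x,a)$ is

$$
e_f(z)=\mathbf 1\{\pi_f(x)=a\}\,\big(V_f(x)-r(z)-(\mathcal PV_f)(z)\big).
$$

It vanishes everywhere if $f$ is consistent. The following identity is standard (Jiang et al., 2017).

**Lemma 1.** *For every candidate $f$, we have $V_f(x_1)-J(\pi_f)=\sum_{h=1}^H\sum_zd_h^f(z)\,e_f(z)$.*

Playing $\pi_f$ thus exposes a candidate that promises too much. To need only about $\log|\mathcal F|$ such trials, each one must also expose other candidates. Coverability transfers bounds on $e_f^2$ from one policy to another, but estimating $e_f(z)^2$ takes two independent transitions from the same $z$. Resets of the real environment supply these transitions.

### 2.2 Simulator error

A simulator is a kernel $\hat{\mathcal P}$ that the agent can sample at the pairs it visits. Define

$$
B(z)=\sum_{x'}\frac{\mathcal P(x'|z)^2}{\hat{\mathcal P}(x'|z)}=1+\chi^2\big(\mathcal P(\cdot|z)\,\|\,\hat{\mathcal P}(\cdot|z)\big),
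\qquad
B=\max_{f,h}\sum_zd_h^f(z)B(z).
$$

We always have $B(z)\ge1$, and $\mathcal P\le c\,\hat{\mathcal P}$ implies $B\le c$. Thus $B$ can be moderate for simulators that predict very little:

- **Randomized parameters.** Suppose that the simulator draws one of $k$ parameter settings uniformly at each call, and that at each $z$ some setting is correct. Then $B\le k$, even if the correct setting changes arbitrarily with $z$.
- **Known successors.** Suppose that each $z$ has a known list of at most $k$ possible next states, with unknown probabilities. Sampling uniformly from the list gives $B\le k$.
- **Exogenous noise.** In an Exogenous Block MDP (Efroni et al., 2022) with $k$ endogenous states, suppose that the simulator reproduces the exogenous process and the emissions but picks the next endogenous state uniformly. Then $B\le k$.

In these examples the total variation error can be $1-1/k$ at every step. The simulation lemma (Kearns and Singh, 2002) then gives no guarantee for a policy trained in the simulator.

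## 3 Correcting the Simulator at One State

Throughout this section, we fix a pair $z=(x,a)$ with $B(z)<\infty$, a distribution $p$ over $\mathcal F$, and an integer $m\ge1$. We draw $Y_1,\dots,Y_m$ independently from $\hat{\mathcal P}(\cdot|z)$ and give each candidate the feature vector

$$
\phi_f=\mathbf 1\{\pi_f(x)=a\}\left(V_f(x),\ 1,\ \frac{V_f(Y_1)}{\sqrt m},\ \dots,\ \frac{V_f(Y_m)}{\sqrt m}\right)\in\mathbb R^{m+2}. \tag{3.1}
$$

In Section 3.1, we pretend that the real Bellman errors at $z$ are known. In Section 3.2, we replace them by a single real transition.

### 3.1 Idealized Form

If the draws were weighted by the unknown ratio $\mathcal P/\hat{\mathcal P}$, they would estimate $(\mathcal PV_f)(z)$ for all $f$ at once. The Bellman errors of all candidates are therefore close to one linear function of their features. We fit this function by solving

$$
\bar u=\arg\min_{u\in\mathbb R^{m+2}}\ \sum_fp(f)\big(e_f(z)-\langle\phi_f,u\rangle\big)^2+\frac1m\|u\|_2^2, \tag{P}
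$$

and set $\bar e_f=\langle\phi_f,\bar u\rangle$. The last $m$ coordinates of $\bar u$ act as signed weights on the simulated next states.

Reweighting a model to match the true expectations of several value functions is the model correction technique of Rakhsha et al. (2024), which builds on regularized maximum entropy estimation (Dudík et al., 2007). They regularize by relative entropy and assume that estimates of the expectations are supplied at every state-action pair. Problem (P) uses a quadratic regularizer. As in their analysis, we bound the mismatch by evaluating the objective at the true dynamics.

**Proposition 1.** *With the expectation taken over $Y_1,\dots,Y_m$,*

$$
\mathbb E\sum_fp(f)\big(e_f(z)-\bar e_f\big)^2\le\frac{4B(z)}m .
$$

The bound tends to zero as $m$ grows, however large $B(z)$ is. It holds on average over $p$, and coverability will make this sufficient.

### 3.2 Sampled Form

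The agent cannot solve (P), since it may never visit $z$ twice. However, the solution is linear in the unknown errors. Define

$$
K(g,f)=\phi_g^\top\Big(\Sigma+\frac1mI\Big)^{-1}\phi_f,\qquad \Sigma=\sum_fp(f)\,\phi_f\phi_f^\top. \tag{3.2}
$$

The agent can compute $K$, and $\bar e_g=\sum_fp(f)K(g,f)e_f(z)$. Let $(R,X')$ be one real transition from $z$, independent of the simulator draws, and let

$$
\delta_f=V_f(x)-R-V_f(X') \tag{3.3}
$$

be the temporal-difference error of $f$. When the agent reaches $z$ while playing $g$, it charges each candidate $f$ the amount $K(g,f)\delta_f$.

**Proposition 2.** *Fix $g\in\mathcal F$ and condition on $Y_1,\dots,Y_m$.*

1. *If $f$ is consistent, then $\mathbb E[K(g,f)\delta_f]=0$.*
2. *We have $\mathbb E\sum_fp(f)K(g,f)\delta_f=\bar e_g$.*
3. *We have $|K(g,f)|\le3m$ for all $f$, and $\sum_fp(f)K(g,f)^2\le3m/4$.*

By the first part, a wrong simulator cannot penalize the true value function in expectation. By the second part and Proposition 1, the population of candidates pays, on average, for the Bellman error of the candidate that was played.

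The weight $K(g,f)$ is an instrumental variable, as in least-squares temporal-difference learning (Bradtke and Barto, 1996). Its algebraic form is that of the loss estimator for linear bandits (Dani et al., 2007). Agarwal and Zhang (2022) also use a linear structure of Bellman errors at each state, which they assume in terms of given action features. Here the structure comes from the simulator draws.

## 4 Exponential Weights with Simulated Instruments

SimHedge scores each candidate by its promised return minus its charges, and runs exponential weights on the scores. Rewarding the promised return is the form of optimism used by Zhang (2022).

> **Algorithm 1: SimHedge$(T,m)$**
>
> 1. Let $p_1$ be uniform on $\mathcal F$, and set $\eta=\sqrt{\log|\mathcal F|/(8H^2mT)}$.
> 2. For $t=1,\dots,T$:
>    - Draw $g_t\sim p_t$ and run $\pi_{g_t}$ for one real episode.
>    - For each $h$, draw $m$ states from $\hat{\mathcal P}(\cdot|X_h,A_h)$. Form $K_{t,h}$ by (3.1) and (3.2) with $p=p_t$.
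>    - For each $f$, set $G_t(f)=V_f(x_1)-\sum_{h=1}^HK_{t,h}(g_t,f)\big(V_f(X_h)-R_h-V_f(X_{h+1})\big)$.
>    - Set $p_{t+1}(f)\propto p_t(f)\exp(\eta G_t(f))$.
> 3. Return $\hat\pi=\pi_{g_t}$ for a uniformly random $t\in\{1,\dots,T\}$.

**Theorem 1.** *Let $f^\star\in\mathcal F$ be consistent. For all $T,m\ge1$, SimHedge satisfies*

$$
\mathbb E\sum_{t=1}^T\big(J(\pi_{f^\star})-J(\pi_{g_t})\big)\le6H\sqrt{mT\log|\mathcal F|}+2HT\sqrt{\frac{BC}m}.
$$

*In particular, for $\epsilon\in(0,1]$, the choices $m=\lceil16H^2BC/\epsilon^2\rceil$ and*

$$
T=\left\lceil\frac{144H^2m\log|\mathcal F|}{\epsilon^2}\right\rceil=O\left(\frac{H^4BC\log|\mathcal F|}{\epsilon^4}\right)
$$

*give $\mathbb E\,J(\hat\pi)\ge J(\pi_{f^\star})-\epsilon$. Under $Q^*$-realizability, $\hat\pi$ is $\epsilon$-optimal in expectation.*

The algorithm makes $mHT$ simulator calls, and its running time is linear in $|\mathcal F|$. The quantities $B$ and $C$ are used only to tune $m$. The choice $m=\lceil\sqrt T\rceil$ gives regret of order $T^{3/4}$ without knowing them.

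The $\chi^2$-divergence between real and simulated *trajectories* can be exponential in $H$, while Theorem 1 pays for $B$ once. The reason is that the simulator is never rolled out. It is called for one step from real states, and its draws affect only the instruments.

The closest earlier result is the SimGolf algorithm of Mhammedi et al. (2024). It uses $\tilde O(\mathrm{poly}(H)\,C^2\log|\mathcal F|/\epsilon^4)$ transitions from the true dynamics, most of them through resets, with $C$ taken over all policies. SimHedge has the same exponent of $\epsilon$ in its number of real transitions and never resets the real environment. If the simulator is exact and its calls are counted as real samples, SimGolf is the cheaper of the two.

Wagenmaker et al. (2024) also reach accuracies below the simulator error, and they need only a regression oracle. Their result assumes low-rank dynamics, Bellman completeness, and a total variation error below a threshold. Theorem 1 needs none of these three assumptions, but requires $B$ to be finite.

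## 5 Lower Bounds

In each result below, the MDPs in a family share their states, their two actions, the class and the simulator. The learner knows the family and may call the simulator without limit. Suboptimality is measured in expectation over the learner's data and randomness.

### 5.1 The rate of Theorem 1

Call a learner *proper* if it returns one of the policies $\pi_f$, possibly at random. It may explore in any way. SimHedge is proper.

**Theorem 2.** *Let $B_0\ge2$, $C_0\ge4$ and $0<\epsilon\le1/32$. There is a family with $B(z)\le B_0$ for all $z$, with $C\le C_0$, and with $H$ and $\log|\mathcal F|$ of order $\log(B_0C_0/\epsilon)$, in which every MDP has a consistent candidate. Every proper learner that comes within $\epsilon$ of this candidate on all members needs $\Omega(B_0C_0/\epsilon^4)$ episodes.*

Thus, in the generality in which it is stated, Theorem 1 is optimal among proper learners in $B$, $C$ and $\epsilon$ jointly, up to logarithms. The consistent candidate in Theorem 2 is the best in the class, but it is not an optimal policy of the MDP.

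### 5.2 The measure of simulator error

The next two results hold under $Q^*$-realizability and for arbitrary learners.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for every $L\ge1$. There is a family with $H=O(L^2)$, a class of $2^L$ action-value functions that contains $Q^*$, coverability $C\le8$, and $\mathcal P\le2^{L+1}\hat{\mathcal P}$. Every learner that uses at most $c\,2^L/L-1$ episodes has suboptimality above $1/32$ on some member.*

Here $B\le2^{L+1}$, and all other parameters are polynomial in $L$. The linear dependence on $B$ is therefore necessary up to logarithms. Slowing these MDPs down makes the simulator accurate in the more common senses without making the problem easier.

**Corollary 1.** *For every $\kappa\in(0,1]$ and $L\ge1$, the episode lower bound of Theorem 3 also holds for a family with $H=O(L^3/\kappa)$, a class of $2^L$ functions that contains $Q^*$, $C\le8$, and*

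$$
\mathrm{TV}\big(\mathcal P(\cdot|z),\hat{\mathcal P}(\cdot|z)\big)\le\kappa,\qquad D_{\mathrm{KL}}\big(\mathcal P(\cdot|z)\,\|\,\hat{\mathcal P}(\cdot|z)\big)\le\kappa\qquad\text{for all }z.
$$

For any fixed $\kappa$, this is a lower bound of $2^{\Omega(H^{1/3})}$ episodes. A small KL error, which is what maximum likelihood training aims for, cannot replace a bound on $\chi^2$.

### 5.3 The need for interaction

One might hope to collect data with good coverage and then select a candidate offline with the help of the simulator. Without a simulator, such selection is known to be hard (Foster et al., 2022; Jia et al., 2024). It remains hard with a simulator that is sufficient for Theorem 1.

**Theorem 4.** *For every $k\ge1$, there is a family with $H=k+2$, a class of two functions that contains $Q^*$, and $B(z)\le3/2$ for all $z$. Each member has a logging policy, not revealed to the learner, whose occupancies $\mu_h$ satisfy $d_h^\pi\le8\mu_h$ for every policy $\pi$. Every learner given at most $e^{k/128}/4$ logged trajectories has suboptimality at least $1/72$ on some member.*

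## 6 Conclusion

We showed that realizability and coverability suffice for online RL when resets are available only in a wrong simulator. The cost is linear in the simulator's $\chi^2$ error, and this dependence is necessary up to logarithms. The analogous statements fail for total variation error, for KL error, and for offline data.

Three questions remain open. We have not determined the best exponent of $\epsilon$ under $Q^*$-realizability, or for improper learners. Our online lower bounds control the coverability of the candidate policies, as Theorem 1 does, and not that of all policies. Finally, SimHedge enumerates the class, and we do not know an oracle-efficient version.

## References

- A. Agarwal and T. Zhang. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. *COLT*, 2022.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
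- S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. *NeurIPS*, 2007.
- M. Dudík, S. Phillips, and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, and J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
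- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.
- A. Rakhsha, M. Kemertas, M. Ghavamzadeh, and A.-m. Farahmand. Maximum entropy model correction in reinforcement learning. *ICLR*, 2024.
- A. Wagenmaker, K. Huang, L. Ke, B. Boots, K. Jamieson, and A. Gupta. Overcoming the sim-to-real gap: Leveraging simulation to learn to explore for real-world RL. *NeurIPS*, 2024.
- T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A List of Appendices

- Appendix B proves Lemma 1 and Propositions 1 and 2.
- Appendix C proves Theorem 1.
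- Appendix D sets up the constructions used in the lower bounds.
- Appendix E proves the results of Section 5.

## B Proofs for Sections 2 and 3

**Proof of Lemma 1.** Along an episode, the terms $V_f(X_h)-R_h-V_f(X_{h+1})$ sum to $V_f(x_1)-\sum_hR_h$. Under $\pi_f$, the conditional mean of the $h$-th term given $(X_h,A_h)$ is $e_f(X_h,A_h)$. Taking expectations gives the claim. ∎

**Proof of Proposition 1.** Since $B(z)<\infty$, the ratio $\rho=\mathcal P(\cdot|z)/\hat{\mathcal P}(\cdot|z)$ satisfies $\mathbb E[\rho(Y_i)V_f(Y_i)]=(\mathcal PV_f)(z)$ and $\mathbb E[\rho(Y_i)^2]=B(z)$. Define

$$
u^\circ=\Big(1,\ -r(z),\ -\frac{\rho(Y_1)}{\sqrt m},\ \dots,\ -\frac{\rho(Y_m)}{\sqrt m}\Big).
$$

Then $\mathbb E\|u^\circ\|_2^2\le2+B(z)\le3B(z)$. For every $f$,

$$
e_f(z)-\langle\phi_f,u^\circ\rangle=\mathbf 1\{\pi_f(x)=a\}\Big(\frac1m\sum_{i=1}^m\rho(Y_i)V_f(Y_i)-(\mathcal PV_f)(z)\Big).
$$

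This variable has mean zero, and its variance is at most $B(z)/m$ because $|V_f|\le1$. So the objective of (P) at $u^\circ$ has expectation at most $4B(z)/m$. The objective at $\bar u$ is no larger, and it is at least $\sum_fp(f)(e_f(z)-\bar e_f)^2$. ∎

**Proof of Proposition 2.** If $\pi_f(x)\ne a$, then $\phi_f=0$ and $K(g,f)=0$. Otherwise $\mathbb E\,\delta_f=e_f(z)$. In both cases,

$$
\mathbb E[K(g,f)\delta_f]=K(g,f)\,e_f(z),
$$

which gives part 1. Write $\Lambda=\Sigma+I/m$. The solution of (P) is $\bar u=\Lambda^{-1}\sum_fp(f)\phi_fe_f(z)$. Hence $\bar e_g=\sum_fp(f)K(g,f)e_f(z)$, which gives part 2.

For part 3, we have $\|\phi_f\|_2^2\le3$ and $\|\Lambda^{-1}\|\le m$, so $|K(g,f)|\le3m$. Moreover,

$$
\sum_fp(f)K(g,f)^2=\phi_g^\top\Lambda^{-1}\Sigma\Lambda^{-1}\phi_g\le3\sup_{s\ge0}\frac{s}{(s+1/m)^2}=\frac{3m}4. \qquad∎
$$

## C Proofs for Section 4

We prove two lemmas before Theorem 1. The first is the standard second-order bound for exponential weights. We write $\langle p,G\rangle=\sum_fp(f)G(f)$, and $\mathbb E_t$ for the expectation given everything before round $t$.

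**Lemma 2.** *If $\eta|G_t(f)|\le1$ for all $t$ and $f$, then for every $f^\star\in\mathcal F$,*

$$
\sum_{t=1}^T\big(G_t(f^\star)-\langle p_t,G_t\rangle\big)\le\frac{\log|\mathcal F|}\eta+\eta\sum_{t=1}^T\langle p_t,G_t^2\rangle .
$$

**Proof.** Let $W_t=\sum_f\exp(\eta\sum_{s<t}G_s(f))$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$
\log(W_{t+1}/W_t)\le\eta\langle p_t,G_t\rangle+\eta^2\langle p_t,G_t^2\rangle .
$$

Sum over $t$, and use $W_1=|\mathcal F|$ and $\log W_{T+1}\ge\eta\sum_tG_t(f^\star)$. ∎

**Lemma 3.** *If $f^\star$ is consistent, then $\mathbb E_tG_t(f^\star)=J(\pi_{f^\star})$. Moreover,*

$$
\mathbb E_t\langle p_t,G_t\rangle\le\mathbb E_tJ(\pi_{g_t})+2H\sqrt{BC/m}.
$$

**Proof.** Write $p=p_t$. Given $g_t$ and $(X_h,A_h)=z$, the real transition at step $h$ has its usual law and is independent of the simulator draws for that step. So Proposition 2 applies at each step. Its first part gives $\mathbb E_tG_t(f^\star)=V_{f^\star}(x_1)=J(\pi_{f^\star})$.

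Let $\xi_g(z)=e_g(z)-\mathbb E\,\bar e_g$, where $\bar e_g$ is formed at $z$ with the distribution $p$, and the expectation is over the simulator draws. The second part of Proposition 2, followed by Lemma 1, gives

$$
\begin{aligned}
\mathbb E_t\langle p,G_t\rangle
&=\sum_gp(g)V_g(x_1)-\sum_h\sum_{g,z}p(g)\,d_h^g(z)\big(e_g(z)-\xi_g(z)\big)\\
&=\sum_gp(g)J(\pi_g)+\sum_h\sum_{g,z}p(g)\,d_h^g(z)\,\xi_g(z).
\end{aligned}
$$

Fix $h$, and let $\bar d(z)=\sum_gp(g)d_h^g(z)$ and $d^{\max}(z)=\max_gd_h^g(z)$. Only pairs with $\bar d(z)>0$ contribute, and these have $B(z)<\infty$. Jensen's inequality and Proposition 1 give $\sum_gp(g)\xi_g(z)^2\le4B(z)/m$. We also have $\sum_gp(g)d_h^g(z)^2\le d^{\max}(z)\bar d(z)$. Applying Cauchy–Schwarz over $g$ and then over $z$,

$$
\begin{aligned}
\sum_{g,z}p(g)\,d_h^g(z)\,\xi_g(z)
&\le\sum_z\sqrt{d^{\max}(z)\,\bar d(z)\,\frac{4B(z)}m}\\
&\le\sqrt{\sum_zd^{\max}(z)}\ \sqrt{\frac4m\sum_z\bar d(z)B(z)}
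\ \le\ 2\sqrt{\frac{BC}m}.
\end{aligned}
$$

Summing over $h$ proves the claim. ∎

**Proof of Theorem 1.** If $8T<49m\log|\mathcal F|$, the first term of the bound exceeds $T$ and the claim is trivial. Otherwise $7mH\eta\le1$.

Every temporal-difference error is at most $2$ in absolute value. Part 3 of Proposition 2 gives $|G_t(f)|\le1+6mH\le7mH$, so Lemma 2 applies. The same part and the triangle inequality in $L^2(p_t)$ give

$$
\langle p_t,G_t^2\rangle\le\big(1+2H\sqrt{3m/4}\big)^2\le8H^2m .
$$

Taking expectations in Lemma 2 and using Lemma 3,

$$
\mathbb E\sum_{t=1}^T\big(J(\pi_{f^\star})-J(\pi_{g_t})\big)\le\frac{\log|\mathcal F|}\eta+8\eta H^2mT+2HT\sqrt{\frac{BC}m}.
$$

With our choice of $\eta$, the first two terms sum to $\sqrt{32}\,H\sqrt{mT\log|\mathcal F|}$. This proves the regret bound. For the stated $m$ and $T$, each of its two terms is at most $T\epsilon/2$. ∎

## D Constructions for the Lower Bounds

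### D.1 Sealed registers

We hide parts of the state behind random labels, a device also used by Foster et al. (2022) and Jia et al. (2024). A *register* is a state coordinate that is written at most once per episode and afterwards only copied or dropped. Let its content range over a finite set $\mathcal U$. To *seal* it, fix a large integer $n$ and a bijection $\iota:\mathcal U\times[n]\to[n|\mathcal U|]$. When the content $u$ is written, the state stores the label $\iota(u,\nu)$ for a fresh uniform index $\nu\in[n]$. The other coordinates are called *open*.

Labels determine contents, so every choice of bijections gives an ordinary fully observed MDP. Our families contain all such choices. Our candidates read only open coordinates, and our simulators copy old labels and draw new labels uniformly. Hence neither depends on the bijections. Writing a register contributes a factor of at most $|\mathcal U|$ to $\mathcal P/\hat{\mathcal P}$. The factor is $1$ if the content is fresh and uniform.

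In the *blind process*, the environment and any logging policy act on the contents as before. However, each new label is drawn uniformly from the unused labels of its register, independently of the content. The labels are then merely private randomness of the learner.

**Lemma 4.** *Suppose that there are $n_r$ registers, with independent uniformly random bijections. For every learner, the law of $T\le n$ episodes is within total variation $n_rT^2/n$ of the blind process.*

**Proof.** For each register, replace its $T$ independent indices by a sample without replacement. This changes the law by at most $T^2/n$ per register. Now no bijection is evaluated twice at the same point. Reveal each bijection only where it is evaluated. Every new label is then uniform among the unused ones, whatever the content and the past. ∎

We always take $n$ large enough that this distance is at most $1/128$. We prove the lower bounds on average over the family, which implies them for some member.

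### D.2 Locks

Let $N=2^L$. A *record* is a pair $y=(w,b)\in\{0,1\}^L\times\{0,1\}$. For $\theta\in\{0,1\}^L$, define

$$
\sigma_\theta(y)=(-1)^{b+\langle w,\theta\rangle},\qquad \bar y=(w,1-b),
$$

so that $\sigma_\theta(\bar y)=-\sigma_\theta(y)$. All arithmetic on bits is modulo $2$.

A *lock* takes $L$ steps with actions $a=(a_1,\dots,a_L)\in\{0,1\}^L$ and gives no reward. It starts with a fresh uniform $w\in\{0,1\}^L$ in a sealed register. Step $i$ writes the parity $\sum_{l\le i}w_la_l$ to a new sealed register and drops the previous parity. The actions are not stored. These steps have $\mathcal P\le2\hat{\mathcal P}$.

At the end, the state holds the *sealed record* $s=(w,\langle w,a\rangle)$, and $\sigma_\theta(s)=(-1)^{\langle w,a+\theta\rangle}$. In the blind process, $w$ is independent of the learner's observations and actions up to this point. Conditionally on them,

$$
\sigma_\theta(s)=1\ \text{ if }a=\theta,\qquad \sigma_\theta(s)\text{ is a fair sign if }a\ne\theta. \tag{D.1}
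$$

The same holds in the actual MDP for any policy that ignores labels.

We bound coverability with the following observation.

**Lemma 5.** *Suppose that $(X_h,A_h)$ is a function of two variables. The first has the same law under all candidates, and the second ranges over a fixed set of size $c$. Then $\sum_z\max_fd_h^f(z)\le c$.*

**Proof.** Under every candidate, a value of the pair has probability at most that of its first component. These upper bounds do not depend on the candidate, and they sum to $c$. Applying a function to the pair cannot increase the sum of maxima. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 2

Let $\Delta=8\epsilon\le1/4$. Let $2^D$ be the largest power of two not exceeding $C_0/4$. Let $N=2^L$ be the largest power of two not exceeding $(B_0-1)/(2\Delta^2)$. Then $N\ge8$, and $n_0=2^DN$ is at least $B_0C_0/(64\Delta^2)$.

**The family.** Apart from the bijections, an instance is a pair $f=(\tau,\theta)\in\{0,1\}^D\times\{0,1\}^L$. An episode has $D+L+3$ steps:

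1. The first step draws the sealed vector $w$.
2. The next $D$ actions choose a branch in $\{0,1\}^D$, which is stored openly.
3. A lock produces the sealed record $s$.
4. One step drops the registers and displays a record $y$. With probability $\Delta$ it *reveals* $y=\bar s$, and otherwise $y$ is a fresh uniform record. The reward is $1/2$ times a Bernoulli variable. Its parameter is $\frac12+\frac{\Delta}{2(1-\Delta)}\sigma_\theta(s)$ if the branch is $\tau$ and the step does not reveal. In all other cases the parameter is $\frac12$.
5. The last action $a\in\{0,1\}$ earns $a/2$.

The simulator updates the branch correctly and draws $y$ uniformly. Step 4 then has $B(z)=1+\Delta^2(2N-1)\le B_0$, and all other steps have $B(z)\le2$.

**The candidates.** For $f=(\tau,\theta)$, the policy $\pi_f$ plays the bits of $\tau$ and then those of $\theta$. At the last step, it plays $1$ exactly when the branch is $\tau$ and $\sigma_\theta(y)=1$. It plays $0$ where the action is irrelevant.

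Consider $\pi_f$ in instance $f$. On branch $\tau$ and given $s$, the two rewards have means $\frac14+\frac\Delta4\sigma_\theta(s)$ and $\frac14-\frac\Delta4\sigma_\theta(s)$, which sum to $\frac12$. On other branches their means are $\frac14$ and $0$. So the value function of $\pi_f$ in instance $f$ depends only on open coordinates. We take it as $V_f$. Then $f$ is consistent in instance $f$, with return $\frac12$.

For any other candidate, the first reward has mean $\frac14$ by (D.1), and the second has mean $\frac14-\frac\Delta4$. It therefore loses $\Delta/4=2\epsilon$.

The vector $w$, the label indices and the first component of $y$ have laws that do not depend on the policy. The rest of a state-action pair consists of the branch, one parity bit and the action. Lemma 5 gives $C\le4\cdot2^D\le C_0$.

**The bound.** We follow the usual argument for bandits (Auer et al., 2002). In the blind process, let $\mathbb P_f$ be the law of the learner's observations in instance $f$. Let $\mathbb P_0$ be their law when the Bernoulli parameter is always $\frac12$. Let $T_f$ count the episodes whose branch and lock actions equal $f$.

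The two laws can differ only at step 4. In an episode not counted by $T_f$, they do not differ there either. This is immediate on a wrong branch. On branch $\tau$ it follows from (D.1), because a step that does not reveal displays a record independent of $s$.

In a counted episode, $y$ has the same law under both. Given $y$, the Bernoulli parameter under $\mathbb P_f$ lies in $[\frac12,\frac12+\frac23\Delta]$. The KL divergence of that step is therefore at most $2\Delta^2$. By the chain rule,

$$
D_{\mathrm{KL}}(\mathbb P_0\,\|\,\mathbb P_f)\le2\Delta^2\,\mathbb E_0T_f .
$$

Let $\hat f$ be the returned candidate. Pinsker's inequality, Jensen's inequality and $\sum_fT_f\le T$ give

$$
\frac1{n_0}\sum_f\mathbb P_f(\hat f=f)\le\frac1{n_0}+\Delta\sqrt{\frac T{n_0}}.
$$

If $T\le n_0/(16\Delta^2)$, the right side is at most $3/8$. By Lemma 4, the learner errs with probability above $1/2$, so its expected loss exceeds $\epsilon$. Finally, $n_0/(16\Delta^2)=\Omega(B_0C_0/\epsilon^4)$. ∎

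### E.2 Proof of Theorem 3

Let $k=3000L$. Let $\zeta_1,\dots,\zeta_k$ be independent signs with mean $1/2$, and define

$$
U_j(S)=\frac14\,\mathbb E\Big(\frac{S+\zeta_{j+1}+\dots+\zeta_k}k-\frac14\Big)_+\qquad(0\le j\le k).
$$

Each $U_j$ is nondecreasing and $\frac1{4k}$-Lipschitz. Jensen's inequality gives $U_0(0)\ge1/16$. For given $j\ge1$ and $S$, write $U_j(S\pm1)=\alpha\pm\beta$. Then

$$
0\le\beta\le\frac1{4k},\qquad U_{j-1}(S)=\alpha+\frac\beta2. \tag{E.1}
$$

**The family.** Apart from the bijections, an instance is a vector $\theta\in\{0,1\}^L$. An episode has one initial step, $k$ blocks of $L+1$ steps, and one final step. Each block appends a record to an open list. Let $S_\theta$ be the sum of $\sigma_\theta$ over the current list.

Block $j$ begins with a lock, whose vector $w$ is drawn by the preceding step. An open copy of the lock runs alongside it. After the action $a_i$, the environment displays a fresh fair bit $v_i$. The state keeps $v_1,\dots,v_i$ and the current parity $\sum_{l\le i}v_la_l$. After $L$ steps, it holds an open record $o=(v,\langle v,a\rangle)$ and the sealed record $s$.

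The last step of the block ignores the action and tosses a fair coin. With $\alpha$ and $\beta$ evaluated at $j$ and the current $S_\theta$, it proceeds as follows:

- On heads, it appends $o$ and pays $\frac1{2k}\,\mathrm{Bernoulli}\big(\frac12+2k\beta\,\sigma_\theta(s)\big)$.
- On tails, it appends $\bar s$ and pays $\frac1{2k}\,\mathrm{Bernoulli}\big(\frac12\big)$.

Everything else from the block, including the coin, is dropped. The final step of the episode pays $U_k(S_\theta)$. The total reward is at most $1$.

The simulator runs the open copy correctly and appends a uniform record. There are $2N$ records, so $\mathcal P\le2N\hat{\mathcal P}$.

**Realizability.** We show by backward induction that the optimal value after $j$ blocks is $\frac{k-j}{4k}+U_j(S_\theta)$. This holds for $j=k$. Assume it for $j$, and consider the last step of block $j$. The mean reward is $\frac1{4k}+\frac\beta2\sigma_\theta(s)$. The mean of $U_j$ at the next state is $\alpha+\frac\beta2(\sigma_\theta(o)-\sigma_\theta(s))$. The sealed terms cancel, and the optimal value at this step is

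$$
\frac{k-j+1}{4k}+\alpha+\frac\beta2\,\sigma_\theta(o). \tag{E.2}
$$

During the lock, the open coordinates evolve independently of the sealed ones. So $Q^*$ depends only on open coordinates throughout the block. From the start of the block, playing $a=\theta$ ensures $\sigma_\theta(o)=1$, which maximizes (E.2). Now (E.1) completes the induction.

Thus $Q^*$ is a function $Q_\theta$ that does not depend on the bijections. The class is $\{Q_\theta:\theta\in\{0,1\}^L\}$. The optimal return is $\frac14+U_0(0)\ge\frac14+\frac1{16}$.

**Coverability.** Consider the greedy policy of $Q_{\theta'}$ during one block, with $\beta$ computed from $S_{\theta'}$. If $\beta=0$, all actions tie and the policy plays $0$ throughout.

If $\beta>0$, the policy plays $\theta'$. Indeed, suppose that it has followed $\theta'$ before step $i$. Continuing ensures $\sigma_{\theta'}(o)=1$. Deviating gives $\sigma_{\theta'}(o)=-1$ whenever $v_i=1$ and all later bits of $v$ are $0$, so it is strictly worse.

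In both cases, the action string $a$ of a block is a function of the earlier records. In any instance, given these records, $o$ is uniform on the $N$ records of the form $(v,\langle v,a\rangle)$, and $\bar s$ is uniform on the other $N$ records. The appended record is therefore uniform.

It follows that the list, the displayed bits of $v$, the vector $w$ and the label indices have the same joint law under all candidates. Only two parities and the action remain. Lemma 5 gives $C\le8$.

**The bound.** Let the learner use $T$ episodes, and run its output policy as episode $T+1$. Let $M_0$ have the same transitions, with all Bernoulli parameters equal to $\frac12$ and no final reward. Every policy has return $\frac14$ in $M_0$.

Say that $\theta$ is *hit* when the action string of a block equals $\theta$, or when a completed list has $S_\theta>k/4$. In the blind process, instance $\theta$ and $M_0$ can be coupled so that the learner's observations agree until $\theta$ is hit. To see this, consider a block with $a\ne\theta$. On tails, the two processes are the same. On heads, the appended record does not depend on $s$, and the Bernoulli variable is fair by (D.1). The final rewards also agree unless $S_\theta>k/4$.

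We now count the vectors hit in one episode of $M_0$. The action strings hit at most $k$. Let $y_1,\dots,y_k$ be the completed list. The first components of these records are independent and uniform whatever the learner does, because the coins and the vectors $v$ and $w$ do not depend on actions.

For $\theta\ne\theta'$, the sum $\sum_j\sigma_\theta(y_j)\sigma_{\theta'}(y_j)$ is therefore a sum of $k$ independent fair signs. It depends on the pair only through $\theta+\theta'$. By Hoeffding's inequality, all these sums are at most $k/32$, except with probability $Ne^{-k/2048}\le1/N$.

On this event, we argue as in the Johnson bound for codes. Suppose that a set $\Theta$ of $\ell\ge1$ vectors has $S_\theta>k/4$. By Cauchy–Schwarz,

$$
\frac{\ell^2k^2}{16}<\Big(\sum_j\sum_{\theta\in\Theta}\sigma_\theta(y_j)\Big)^2\le k\sum_j\Big(\sum_{\theta\in\Theta}\sigma_\theta(y_j)\Big)^2\le k\Big(\ell k+\frac{\ell^2k}{32}\Big).
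$$

Hence $\ell<32$. An episode thus hits at most $k+32+1\le2k$ vectors in expectation.

Suppose that $T+1\le N/(256k)$. A uniformly random $\theta$ is then hit within $T+1$ episodes with probability at most $1/128$. With Lemma 4, the expected return of the output policy is at most $\frac14+\frac2{128}$. Its expected suboptimality is at least

$$
\frac1{16}-\frac2{128}=\frac6{128}>\frac1{32}. \tag{E.3}
$$

This proves the theorem with $c=1/(256\cdot3000)$. ∎

### E.3 Proof of Corollary 1

Let $M$ be a member of the family of Theorem 3, with horizon $H_0$ and optimal values $V_M^*$ and $Q_M^*$. Set $q=\kappa/\log(2N)\le\kappa$ and $H=\lceil8H_0/q\rceil+1=O(L^3/\kappa)$.

A state of the slowed MDP is a state $x$ of $M$ together with the time. At each step before the last, the action is executed in $M$ with probability $q$, producing its reward and next state. Otherwise $x$ is unchanged and the reward is zero. The terminal state of $M$ is absorbing. The last step pays $V_M^*(x)$. Rewards still sum to at most $1$.

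By backward induction, the optimal value is $V_M^*(x)$ at all times. Before the last step, the optimal action-value function is $qQ_M^*+(1-q)V_M^*$. So there is again a realizable class of size $N$, and before the last step its greedy policies are unchanged. The number of executed steps does not depend on the policy. Each occupancy is therefore a mixture, with fixed weights, of occupancies in $M$, with the action replaced by $0$ at the last step. Hence $C\le8$.

The slowed simulator keeps $x$ with probability $1-q$ and otherwise calls the original simulator. Its total variation error is at most $q$. By joint convexity, its KL error is at most $q\log(2N)=\kappa$.

A learner for the slowed family can be run on the original family by tossing the delay coins internally. This is exact unless some episode has executed fewer than $H_0$ steps when the last step arrives. By a Chernoff bound, this has probability at most $e^{-H_0}$ per episode. Over $T+1\le N$ episodes, the probability is at most $Ne^{-H_0}\le1/128$. By (E.3), the expected suboptimality in the slowed family is at least $5/128>1/32$. ∎

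### E.4 Proof of Theorem 4

In this proof the actions are $\pm1$. We state rewards on the scale $[0,6]$ and divide by $6$ at the end. Let $\zeta_1,\dots,\zeta_k$ be independent and equal to $1,0,-1$ with probabilities $\frac38,\frac12,\frac18$. Define

$$
U_j(S)=\mathbb E\Big(\frac{S+\zeta_{j+1}+\dots+\zeta_k}k-\frac18\Big)_+ .
$$

Then $U_0(0)\ge1/8$. For given $j\ge1$ and $S$, write $\frac12U_j(S)+\frac12U_j(S\pm1)=\alpha\pm\beta$. We have $0\le\beta\le\frac1{2k}$ and $U_{j-1}(S)=\alpha+\beta/2$.

**The family.** Apart from the bijections, an instance is a sign $\theta$. The first action $a_0$ is stored openly, and $k$ stages follow. At stage $j$, the state also holds an open counter $S$, initially $0$, and a fresh sealed fair sign $\sigma$. After the action $a$, a fair coin is tossed. On tails, $S$ becomes $S+\sigma$. On heads, $S$ is unchanged.

The reward of the stage is $\frac1k(\mathbf 1\{a=1\}+3Z)$ for a Bernoulli variable $Z$. Its parameter is $\frac12$ on tails and

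$$
\frac12+\frac{2k}3\,\theta a_0\,\beta\Big(\frac a2-\sigma\Big)\in[0,1]
$$

on heads. A final step pays $1+\theta a_0U_k(S)$.

The simulator changes $S$ by $1,0,-1$ with probabilities $\frac14,\frac12,\frac14$. This gives $B(z)\le3/2$.

**Realizability.** Suppose that the optimal value after stage $j$ is a constant plus $\theta a_0U_j(S)$, as it is for $j=k$. The optimal action value at stage $j$ is then a constant plus

$$
\frac{\mathbf 1\{a=1\}}k+\theta a_0\beta\Big(\frac a2-\sigma\Big)+\theta a_0(\alpha+\beta\sigma)=\frac{\mathbf 1\{a=1\}}k+\theta a_0\Big(\alpha+\frac{\beta a}2\Big).
$$

This does not depend on $\sigma$. Since $\beta<1/k$, the action $a=1$ is optimal, and the optimal value is a constant plus $\theta a_0U_{j-1}(S)$. By induction, $Q^*$ is one of two fixed functions. After rescaling, choosing $a_0\ne\theta$ costs at least $2U_0(0)/6\ge1/24$.

**The data.** The logging policy picks the first and last actions uniformly. At each stage, it plays $a=\sigma$ with probability $3/4$. Given $a_0$, the law of the states does not depend on the policy. Hence $d_h^\pi\le8\mu_h$ for all $\pi$.

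In the blind process, the conditional mean of $\sigma$ given the logged action $a$ and the earlier observations is $a/2$. On heads, the next state does not depend on $\sigma$, so $Z$ is fair given the observed transition. On tails, $Z$ is fair by definition. The logged trajectories of the two instances can therefore be coupled to agree except in the final reward.

The final rewards differ only if $S>k/8$. The real increments of $S$ are independent and symmetric, so this has probability at most $e^{-k/128}$ by Hoeffding's inequality. With at most $e^{k/128}/4$ trajectories, the two data laws are within total variation $1/4$.

For a uniform $\theta$, the output policy then has $a_0\ne\theta$ with probability at least $3/8$ in the blind process. By Lemma 4, this probability is at least $1/3$ in the actual family. The expected suboptimality is at least $1/72$. ∎
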